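\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The von Mises-Fisher KL-Divergence is the Exact\\ PAC-Bayes Complexity up to Concentration $d^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$ as $d\to\infty$, the smallest term that can replace the Kullback-Leibler (KL) divergence in the PAC-Bayes bound for linear classifiers in $\Reals^d$ with a von Mises-Fisher (VMF) posterior of concentration $\kappa\gg\sqrt d$ and a uniform prior. It is $\min\{\KL,\frac d4\log\kappa\}$, so the divergence is optimal, constant included, for $\kappa\le d^2$, and beyond that it can be improved by a factor approaching two.
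\end{abstract}

\section{Introduction}
A linear classifier through the origin is a point of the sphere $S^{d-1}$, which makes the VMF distribution a natural posterior for it. Diethe \cite{Diethe} studied the KL-divergence of this distribution, observed that a uniform prior gives a mild dependence on $d$, and suggested using the result in the PAC-Bayes bound of \cite{Langford}. The exact divergence is given in \cite{Kasarapu,KR}, and it has been applied in PAC-Bayes treatment choice by \cite{KLR}.

We ask how far this proposal can be improved, by any method of proof. Let $K^*$ be the smallest number, depending on $d$ and $\kappa$, that can stand in for the divergence in the bound at a fixed confidence level. We show that
\begin{align}\label{eq:main}
 K^*=(1+o(1))\min\Big\{\KL(\mathrm{VMF}\,\|\,\mathrm{uniform}),\ \frac d4\log\kappa\Big\}
\end{align}
whenever $d$ and the divergence tend to infinity. The two terms cross at $\kappa\approx d^2$. The lower bound is Theorem~\ref{thm:lower} and the improvement is Theorem~\ref{thm:upper}.

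The closest earlier results concern deterministic classifiers. PAC-Bayes margin bounds were derived from Gaussian posteriors in \cite{LST,McAllester}. The optimal dimension-free margin bound was found in \cite{GKL,LS}, and the VC bound for halfspaces was shown to be tight in \cite{KoL}. These optimality results hold up to unspecified constant factors. They cannot detect the transition in \eqref{eq:main}, because the right side is always within a factor $2+o(1)$ of the divergence. The limits of the generic PAC-Bayes argument, with the divergence kept as the complexity term, were studied in \cite{Foong}.

Our proofs borrow three ideas. Placing the errors on points that the sample misses is a standard device, used for example in \cite{GKL}. Our construction for $\kappa=O(d)$ is modelled on sparse superposition codes \cite{JB}, to which a truncated second moment method was applied in \cite{VT}. The covering in Theorem~\ref{thm:upper} adapts the method of \cite{Dudley,BI} for approximating convex bodies by polytopes.

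\section{Preliminaries}
\subsection{Definitions}
Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $d\ge3$. A labelled example $(x,y)$, with $x\ne0$ and $y=\pm1$, is represented by $z=yx/|x|\in S^{d-1}$. The classifier $v\in S^{d-1}$ errs on it when $v\cdot z\le0$. For a distribution $P$ of $z$, let $R(v)$ be the probability of error, and let $\hat R(v)$ be the error rate on $n$ independent draws from $P$.

We write $\kl(a\|b)$ for the divergence between Bernoulli distributions with means $a$ and $b$. It satisfies
\begin{align}\label{eq:klfacts}
 \kl(a\|b)\ge b-a-a\log\frac ba,\qquad |a-b|\le\sqrt{2b\,\kl(a\|b)}+2\,\kl(a\|b).
\end{align}
The PAC-Bayes theorem \cite{Seeger,Langford} says that for any prior $p$, with probability at least $1-\delta$, every posterior $q$ satisfies
\begin{align}\label{eq:pb}
 n\,\kl(\EE_q\hat R\,\|\,\EE_qR)\le n\,\EE_q\kl(\hat R\|R)\le\KL(q\|p)+\log\frac{n+1}{\delta}.
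\end{align}
The first inequality is convexity. The second follows from $\EE e^{n\kl(\hat R\|R)}\le n+1$, Markov's inequality and a change of measure.

We also use the following standard facts. For $0<x<1$,
\begin{align}\label{eq:chi}
 \PP(|\chi^2_b/b-1|>x)\le2e^{-bx^2/8}.
\end{align}
A subset of a ball of radius $r_0$ in $\Reals^d$ contains an $r$-net of itself with at most $(1+2r_0/r)^d$ points. A cap of Euclidean radius $r\le1$ in $S^{b-1}$ has normalised measure at most $r^{b-1}$, so a maximal $r$-separated subset of $S^{b-1}$ has at least $r^{-(b-1)}$ points.

\subsection{The VMF distribution}
From now on $p$ is uniform on $S^{d-1}$. The VMF posterior $q_\mu$, with mean direction $\mu\in S^{d-1}$ and concentration $\kappa>0$, has density $e^{\kappa\mu\cdot v-\psi(\kappa)}$ with respect to $p$. Put
\begin{align*}
 A=\psi'(\kappa)=\frac{I_{d/2}(\kappa)}{I_{d/2-1}(\kappa)},\qquad s=\kappa A,\qquad
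 D=\KL(q_\mu\|p)=\kappa A-\psi(\kappa),
\end{align*}
where $I$ is the modified Bessel function of the first kind. This is the exact divergence of \cite{Kasarapu,KR}. We use it in place of the expression $\kappa-(d/2-1)\log2$ in \cite{Diethe}, which is negative for small $\kappa$ and whose derivation takes the mean of $q_\mu$ to be $\mu$ rather than $A\mu$.

\begin{lemma}\label{lem:D}
We have $s(s+d-1)\le\kappa^2\le s(s+d)$ and
\begin{align*}
 \frac{d-1}2\log\Big(1+\frac sd\Big)\le D\le\frac d2\log\Big(1+\frac s{d-1}\Big).
\end{align*}
\end{lemma}
\begin{proof}
The Bessel recurrences give $A'=1-A^2-(d-1)A/\kappa$. The product formula for $I_{d/2-1}$ gives $A/\kappa=\sum_i2/(\kappa^2+j_i^2)$, where the $j_i$ are the positive zeros of $J_{d/2-1}$. So $A/\kappa$ is decreasing, and since $A'$ is a variance, $0<A'\le A/\kappa$. Hence
\begin{align*}
 (d-1)\frac{A}{1-A^2}\le\kappa\le d\,\frac A{1-A^2}.
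\end{align*}
This is the first claim, and it shows that $s/d\le A^2/(1-A^2)\le s/(d-1)$. The derivative of $D$ with respect to $A$ is $\kappa$. Integrating, $D$ lies between $\frac{d-1}2$ and $\frac d2$ times $-\log(1-A^2)$, which gives the second claim.
\end{proof}

In particular, as $d\to\infty$, the conditions $\kappa^2/d\to\infty$, $s\to\infty$ and $D\to\infty$ are equivalent. Also $s\le\kappa$, and $s\sim\kappa$ when $\kappa/d\to\infty$.

The probability that $v\sim q_\mu$ errs on $z$ depends only on $\mu\cdot z$, and we denote it by $\ell(\mu\cdot z)$.

\begin{lemma}\label{lem:loss}
For $0\le x\le1$ we have $\ell(x)=1-\ell(-x)\le e^{-sx^2/2}$. If $\kappa\ge1$, then $\ell$ is decreasing and $\sqrt\kappa$-Lipschitz on $[-1,1]$.
\end{lemma}
\begin{proof}
The identity follows by replacing $z$ with $-z$. Since $A/\kappa$ decreases, $\psi$ is a concave function of $\kappa^2$, with derivative $A/(2\kappa)$. For $x=\mu\cdot z\ge0$ we have $|\mu-xz|^2=1-x^2$, and so
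\begin{align*}
 \ell(x)\le\EE_{q_\mu}e^{-\kappa x\,v\cdot z}=e^{\psi(\kappa\sqrt{1-x^2})-\psi(\kappa)}\le e^{-\kappa Ax^2/2}.
\end{align*}
Next let $x=\sin\phi$ with $|\phi|<\pi/2$. Project $v$ onto the plane of $\mu$ and $z$, and let $\varrho$ be the length of the projection and $\vartheta$ its signed angle from $\mu$. The law of $(\varrho,\vartheta)$ does not depend on $\phi$, and given $\varrho$ the angle has density $e^{\kappa\varrho\cos\vartheta}/(2\pi I_0(\kappa\varrho))$. As $v\cdot z=\varrho\sin(\phi+\vartheta)$, an error means $\vartheta\in[-\pi-\phi,-\phi]$ modulo $2\pi$. Therefore
\begin{align*}
 0\le-\ell'(x)=\EE\,\frac{\sinh(\kappa\varrho\cos\phi)}{\pi I_0(\kappa\varrho)\cos\phi}\le\EE\,\frac{\sinh(\kappa\varrho)}{\pi I_0(\kappa\varrho)}\le\sqrt\kappa .
\end{align*}
The last step uses $\pi I_0(\kappa\varrho)\ge\int_0^{1/\sqrt\kappa}e^{\kappa\varrho\cos\vartheta}d\vartheta\ge e^{\kappa\varrho-1/2}/\sqrt\kappa$.
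\end{proof}

Let $G(\mu)=\EE_{q_\mu}R$ and $\hat G(\mu)=\EE_{q_\mu}\hat R$ be the true and empirical Gibbs risks. They are the mean and the sample mean of $\ell(\mu\cdot z)$. Fix $\delta\in(0,1)$. We define $K^*=K^*(d,\kappa,\delta)$ as the infimum of the numbers $C\ge0$ such that, for every $n$ and $P$, with probability at least $1-\delta$,
\begin{align}\label{eq:def}
 n\,\kl(\hat G(\mu)\|G(\mu))\le C+\log\frac{n+1}\delta\quad\text{for all $\mu$ with }\hat G(\mu)\le G(\mu)\le\tfrac12 .
\end{align}
Thus the bound has to hold for every posterior that is no worse than guessing and whose risk the sample underestimates. By \eqref{eq:pb}, $K^*\le D$. Finally, put
\begin{align*}
 K=\min\Big\{D,\ \frac d4\log\kappa\Big\}.
\end{align*}

\section{The Optimal Complexity Term}
\subsection{General Case}
In this subsection $d\to\infty$ and $\kappa=\kappa(d)$ satisfies $\kappa^2/d\to\infty$, so that $K\to\infty$. We first show that it is enough to find a posterior which errs on unusually many points of a random set. We can then arrange for the sample to miss that set.

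\begin{lemma}\label{lem:hide}
For each $d$ let $\nu$ be a distribution on $S^{d-1}$, let $1\le m\le N_0$ be integers and let $\eps>0$, with
\begin{align*}
 H=\log\frac m{N_0\eps}\to\infty .
\end{align*}
Suppose that, with probability $1-o(1)$, independent draws $z_1,\dots,z_{N_0}$ from $\nu$ admit a direction $\mu$ with
\begin{align}\label{eq:cluster}
 \sum_{i=1}^{N_0}\ell(\mu\cdot z_i)\ge(1-o(1))m,\qquad\EE_{z\sim\nu}\,\ell(\mu\cdot z)\le\eps .
\end{align}
Then there are $n\le m/\eps$ and a distribution $P$, uniform on finitely many draws from $\nu$, such that with probability $1-o(1)$ some $\mu$ has
\begin{align*}
 G(\mu)=o(1),\qquad\hat G(\mu)=o(G(\mu)),\qquad n\,\kl(\hat G(\mu)\|G(\mu))\ge(1-o(1))mH .
\end{align*}
\end{lemma}
\begin{proof}
Let $N=\lfloor m/(H\eps)\rfloor=\lfloor N_0e^H/H\rfloor$ and $n=\lfloor N(H-2\log H)\rfloor$. Draw $N$ independent points from $\nu$ and let $P$ be uniform on them. A sample from $P$ is given by $n$ uniform indices, which are independent of the points. The number of unused indices has mean
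\begin{align*}
 N(1-1/N)^n\ge Ne^{-n/(N-1)}\ge(1-o(1))HN_0 .
\end{align*}
Its variance is at most its mean, since the events that two given indices are unused are negatively correlated. So with probability $1-o(1)$ there are at least $N_0$ unused indices. Choose $\mu$ as in \eqref{eq:cluster} from the points with the first $N_0$ of them.

Given the indices and these $N_0$ points, the other points are still independent draws from $\nu$, and they include the whole sample. The conditional means of $\hat G(\mu)$ and $G(\mu)$ are therefore at most $\eps\le m/(HN)$ and $N_0/N+\eps=o(1)$ respectively. On the other hand $G(\mu)\ge(1-o(1))m/N$. By Markov's inequality, $G=o(1)$ and $\hat G=o(G)$ with probability $1-o(1)$. Then \eqref{eq:klfacts} gives
\begin{align*}
 n\,\kl(\hat G\|G)\ge(1-o(1))\,nG\ge(1-o(1))\,mH .
\end{align*}
By averaging, the same holds for some fixed choice of the $N$ points.
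\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa^2/d\to\infty$ and fix $\eta\in(0,1)$. For all large $d$ there are a linearly separable distribution $P$ and a sample size $n$, with $\log(n+1)\le\eta K$, such that with probability at least $1-\eta$ some $\mu$ satisfies
\begin{align*}
 \hat G(\mu)\le\eta\,G(\mu),\qquad G(\mu)\le\tfrac12,\qquad n\,\kl(\hat G(\mu)\|G(\mu))\ge(1-\eta)K .
\end{align*}
If $\kappa=O(d)$, then $n$ can be taken to be at most a fixed power of $K$.
\end{theorem}
\begin{proof}
By passing to subsequences, we may assume that $\kappa/d$ is bounded or tends to infinity. In each case we verify the hypotheses of Lemma~\ref{lem:hide}. Fix a unit vector $e_0$. Our points will have $z\cdot e_0>0$, so $P$ will be separable.

\medskip\noindent\textbf{Case 1: $\kappa\le C_0d$.}
By Lemma~\ref{lem:D}, $D$ and $s$ have the same order, and $K=D$ for large $d$. Fix a small $\alpha\in(0,1/4)$ and a constant $0<c<\min\{\alpha/4,\alpha^2/(64C_0)\}$. Put
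\begin{gather*}
 b=d-1,\qquad s_1=\frac s{(1+2\alpha^2)^2},\qquad u=\frac{s_1}b,\\
 m=\Big\lfloor\frac{cs}{\log s}\Big\rfloor,\qquad t_0=\sqrt{\frac{1+u}m},\qquad t=(1-\alpha)t_0 .
\end{gather*}
Then $u$ is bounded, $m\to\infty$, $m=o(b)$ and $t\to0$.

\smallskip\emph{The distribution.}
Let $\theta\sim N(0,\mathrm{Id}/b)$ in $e_0^\perp\cong\Reals^b$. For unit vectors $w\in e_0^\perp$ define
\begin{align*}
 z=\frac{\alpha e_0-\theta}{\sqrt{\alpha^2+|\theta|^2}},\qquad\mu_w=\frac{(t/\alpha)e_0+w}{\sqrt{1+t^2/\alpha^2}},
\end{align*}
and let $\nu$ be the law of $z$. The sign of $\mu_w\cdot z$ is that of $t-w\cdot\theta$. Once $t\le\alpha^2$,
\begin{align}\label{eq:margin1}
 s(\mu_w\cdot z)^2\ge s_1(t-w\cdot\theta)^2\qquad\text{if }|\theta|^2\le1+\alpha^2 .
\end{align}
For such $\theta$ and any $\lambda\ge0$, Lemma~\ref{lem:loss} gives
\begin{align*}
 \ell(\mu_w\cdot z)\le e^{-s_1(t-w\cdot\theta)_+^2/2}\le e^{\lambda(w\cdot\theta-t)+\lambda^2/(2s_1)} .
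\end{align*}
Take expectations and optimise $\lambda$, using $1/b+1/s_1=(1+u)/s_1$. The remaining $\theta$ contribute at most $2e^{-\alpha^4b/8}$ by \eqref{eq:chi}, which is negligible because $s_1/m=o(b)$. Thus, for every $w$,
\begin{align}\label{eq:eps1}
 \EE_\nu\,\ell(\mu_w\cdot z)\le\eps:=2\exp\Big(-\frac{(1-\alpha)^2s_1}{2m}\Big).
\end{align}

\smallskip\emph{A planted tuple.}
We compare $m$ independent copies of $\theta$, which we call the null law, with the planted law
\begin{align*}
 \theta_i=\xi_i+\sqrt{u/m}\;\xi_0\qquad(1\le i\le m),
\end{align*}
where $\xi_0,\dots,\xi_m$ are independent $N(0,\mathrm{Id}/b)$. For $S\subseteq[m]=\{1,\dots,m\}$, let $\Lambda_S$ be the density of $(\theta_i)_{i\in S}$ under the planted law with respect to the null law, with $\Lambda_\emptyset=1$. Define $T\ge1$ by
\begin{align*}
 2m\log T=(1+\alpha)s_1-b\log(1+u).
\end{align*}
Write $\Sigma=\sum_i\theta_i$ and $w=\Sigma/|\Sigma|$. Call the tuple \emph{good} if
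\begin{enumerate}
 \item[(i)] $\Lambda_S\le T^{|S|}$ for all $S\subseteq[m]$, and
 \item[(ii)] $|\theta_i|^2\le1+\alpha^2$ and $w\cdot\theta_i\ge(1-\alpha/2)t_0$ for all $i$.
\end{enumerate}
We claim that a planted tuple is good with probability $1-o(1)$.

Let $|S|=\beta m>0$. On $(\theta_i)_{i\in S}$ the two laws differ only in the variance of $\sum_{i\in S}\theta_i$, which planting multiplies by $1+\beta u$. Under the planted law, therefore,
\begin{align*}
 2\log\Lambda_S=\beta u\,Y_S-b\log(1+\beta u),\qquad Y_S\sim\chi_b^2 .
\end{align*}
Since $m=o(b)$, \eqref{eq:chi} and a union bound over $2^m$ sets give $Y_S\le(1+\alpha)b$ for all $S$, with probability $1-o(1)$. Together with $\log(1+\beta u)\ge\beta\log(1+u)$, this proves (i).

The bounds on $|\theta_i|$ also follow from \eqref{eq:chi}, as does $|\Sigma|/m\ge(1-\alpha/4)t_0$. The vectors $\theta_i-\Sigma/m$ are Gaussian and independent of $\Sigma$. Given $\Sigma$, the variable $w\cdot\theta_i-|\Sigma|/m$ is thus centred Gaussian with variance at most $1/b$. It is below $-\alpha t_0/4$ for some $i$ with probability at most $me^{-\alpha^2b/(32m)}$, which tends to $0$ by the choice of $c$. This proves (ii).

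\smallskip\emph{A good tuple exists without planting.}
Let $M=\lceil Te^{\alpha s_1/(2m)}\rceil$. Draw $N_0=mM$ independent copies of $\theta$ and arrange them in $m$ groups of $M$. Let $X$ be the average of $\Lambda_{[m]}\mathbf 1_{\mathrm{good}}$ over the $M^m$ tuples that take one point from each group. By the claim, $\EE X=1-o(1)$.

Consider two tuples that agree exactly in the groups of $S$. Given their common points they are independent, and for each of them $\Lambda_{[m]}$ has conditional mean $\Lambda_S$. By (i), the product of their two terms has mean at most
\begin{align*}
 \EE\big[\Lambda_S^2\,\mathbf 1\{\Lambda_S\le T^{|S|}\}\big]\le T^{|S|}\,\EE\Lambda_S=T^{|S|}.
\end{align*}
Two random tuples agree in each group independently with probability $1/M$, so $\EE X^2\le(1+T/M)^m$. This tends to $1$, because $s_1\ge s/2$ gives $mT/M\le s^{1-\alpha/(4c)}\to0$. Hence $\PP(X>0)\ge(\EE X)^2/\EE X^2\to1$.

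\smallskip\emph{Conclusion of Case 1.}
Take $\mu=\mu_w$ for a good tuple. By (ii), \eqref{eq:margin1} and Lemma~\ref{lem:loss}, each of its $m$ points has loss at least $1-e^{-s_1\alpha^2t_0^2/8}=1-o(1)$. With \eqref{eq:eps1}, this is \eqref{eq:cluster}. Moreover
\begin{align*}
 mH=m\log\frac1{M\eps}
 &\ge\frac12\Big[(1-\alpha)^2s_1-(1+2\alpha)s_1+b\log(1+u)\Big]-m\log4\\
 &\ge\frac b2\log\Big(1+\frac{s_1}b\Big)-2\alpha s-m\log4\\
 &\ge(1-O(\alpha))\,D\qquad\mbox{(using Lemma~\ref{lem:D})},
\end{align*}
where the implied constant depends only on $C_0$. In particular $H\to\infty$. Finally $n\le m/\eps\le s^{1+1/c}$, which is at most a fixed power of $K$. Taking $\alpha$ small completes this case.

\medskip\noindent\textbf{Case 2: $\kappa/d\to\infty$.}
Let $J=\min\{\log(s/d),\frac12\log s\}$. By Lemma~\ref{lem:D}, $J\to\infty$ and $K\sim dJ/2$. Fix a large integer $k>31$ and put
\begin{align*}
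 b=\Big\lfloor\frac{d-1}k\Big\rfloor,\qquad h=\log K,\qquad s_1=\frac s{4k},\qquad\lambda=\sqrt{\frac{hs_1}k}.
\end{align*}
Let $t\in(0,1)$ solve $bt/(1-t^2)=\lambda$. Then $t=\lambda/(b+\lambda t)$, so $\lambda t$ is within a factor of two of $\min\{\lambda,\lambda^2/b\}$. Since $h=O(\log s)$,
\begin{align}\label{eq:J}
 \log(\lambda t/h)\sim J .
\end{align}
In particular $\lambda t\ge1$ for large $d$.

\smallskip\emph{Caps.}
Let $\theta$ be uniform on $S^{b-1}$. For a unit vector $w$, the variable $w\cdot\theta$ has a density $f(x)$ proportional to $(1-x^2)^{(b-3)/2}$, with constant of proportionality at least $1/2$. Let $F(x)=\PP(w\cdot\theta\ge x)$ and $\omega=F(t)$. Both $f$ and $F$ are log-concave.

We have $-(\log f)'(t)=(1-3/b)\lambda\ge\lambda/2$, so $\omega\le2f(t)/\lambda$. For $t\le x\le t+1/\lambda$ we have $1-x^2\ge(1-t^2)(1-3/b)$, so $f(x)\ge e^{-3/2}f(t)$ and
\begin{align}\label{eq:omega}
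 \omega\ge\frac{f(t)}{5\lambda}\ge\frac{(1-t^2)^{b/2}}{10\lambda}=\frac{(1+\lambda t/b)^{-b/2}}{10\lambda}.
\end{align}
Thus $\lambda/2\le-(\log F)'(t)\le5\lambda$, and log-concavity gives
\begin{align}\label{eq:tails}
 F(t+y)\le\omega e^{-\lambda y/2},\qquad F(t-y)\le\omega e^{5\lambda y}\qquad(y\ge0).
\end{align}

Let $r^2=32h/(\lambda t)$ and let $W$ be a maximal $r$-separated subset of $S^{b-1}$. By \eqref{eq:J}, $r\to0$ and
\begin{align}\label{eq:W}
 \log|W|\ge(b-1)\log(1/r)=(1-o(1))K/k .
\end{align}
For $w\in W$ let $C_w=\{\theta:w\cdot\theta\ge t\}$. Distinct $w_1,w_2\in W$ have $|w_1+w_2|\le2\sqrt{1-r^2/4}$, and $(w_1+w_2)\cdot\theta\ge2t$ on the intersection of their caps. So by \eqref{eq:tails},
\begin{align}\label{eq:overlap}
 \PP(C_{w_1}\cap C_{w_2})\le F(t+tr^2/8)\le\omega e^{-2h}.
\end{align}
Comparing the first two moments of $\sum_w\mathbf 1_{C_w}$ then gives $\omega\le1/|W|+e^{-2h}\le2e^{-2h}$.

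\smallskip\emph{Some cap is crowded.}
Let $M=\lceil e^{-h}/\omega\rceil$ and $m_0=\lfloor(1-1/k)K/(kh)\rfloor$. Then $M\omega=e^{-h}(1+O(e^{-h}))$ and $m_0e^{-h}\to0$. Draw $m_0$ groups of $M$ independent copies of $\theta$. One group meets a given cap with probability
\begin{align*}
 1-(1-\omega)^M=e^{-h}(1+O(e^{-h})).
\end{align*}
By \eqref{eq:overlap}, it meets both of two given caps with probability at most
\begin{align*}
 (M\omega)^2+M\omega e^{-2h}=e^{-2h}(1+O(e^{-h})).
\end{align*}
Let $X$ count the $w\in W$ whose cap meets all $m_0$ groups. Then $\EE X\sim|W|e^{-hm_0}$, which tends to infinity by \eqref{eq:W}, and $\EE X^2\le\EE X+(1+o(1))(\EE X)^2$. Hence, with probability $1-o(1)$, some cap contains at least $m_0$ of the $m_0M$ points.

\smallskip\emph{The distribution.}
Choose $k$ orthogonal subspaces of $e_0^\perp$, each of dimension $b$. Let $\nu$ be the law of $z=(e_0-\theta)/\sqrt2$, where $\theta$ is uniform on the unit sphere of one of these subspaces chosen uniformly at random. Put $m=km_0$ and $N_0=2mM$. With probability $1-o(1)$, every subspace receives at least $m_0M$ of $N_0$ draws, and the $j$th subspace has a cap $C_{w_j}$ containing $m_0$ of them. Set
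\begin{align*}
 t_1=t-\frac\lambda{s_1},\qquad\mu=\frac{t_1e_0+w_1+\dots+w_k}{\sqrt{t_1^2+k}} .
\end{align*}
Since $\lambda/s_1\to0$, we have $|t_1|\le1$. For $\theta$ in the $j$th subspace, $\mu\cdot z$ has the sign of $t_1-w_j\cdot\theta$, and $s(\mu\cdot z)^2\ge s_1(t_1-w_j\cdot\theta)^2$. By Lemma~\ref{lem:loss}, the $m$ points in the chosen caps have loss at least $1-e^{-h/(2k)}=1-o(1)$.

To bound the mean loss, let $Z\ge0$ be a random variable with $\PP(Z\ge y)=e^{-y^2/2}$ for $y\ge0$. Then
\begin{align*}
 \EE_\nu\,\ell(\mu\cdot z)&\le\EE\,e^{-s_1(t_1-w_j\cdot\theta)_+^2/2}=\EE\,F(t_1-Z/\sqrt{s_1})\\
 &\le\omega\,e^{5\lambda^2/s_1}\,\EE\,e^{5\lambda Z/\sqrt{s_1}}\qquad\mbox{(using \eqref{eq:tails})}\\
 &\le2\omega\,e^{30h/k}=:\eps\qquad\mbox{(using $xZ\le x^2+Z^2/4$ and $\EE e^{Z^2/4}=2$).}
\end{align*}

\smallskip\emph{Conclusion of Case 2.}
We have verified \eqref{eq:cluster} with $H=(1-30/k)h-O(1)$, so that $mH\ge(1-31/k-o(1))K$. By \eqref{eq:omega},
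\begin{align*}
 \log n\le\log\frac m\eps\le h+\log(10\lambda)+\frac b2\log\Big(1+\frac{\lambda t}h\cdot\frac hb\Big)\le(1+o(1))\frac Kk .
\end{align*}
The last step uses \eqref{eq:J}, $h=\log(dJ)+O(1)$ and $\log\lambda=O(\log d+J)$. Taking $k$ large completes the proof.
\end{proof}

The theorem also limits what a non-uniform prior, such as the general VMF prior of \cite{Diethe}, can achieve. Suppose that \eqref{eq:def} holds for all $n$ and $P$ with a measurable function $C(\mu)$ in place of $C$. Apply an independent uniform rotation to the example above. The offending direction is then uniform on the sphere. So for large $d$ the set where $C(\mu)<(1-3\eta)K$ has measure at most $\delta+\eta$, since otherwise \eqref{eq:def} would fail with probability greater than $\delta$ for some rotation.

\subsection{Special case: very large concentration}
For $\kappa$ far above $d^2$, Theorem~\ref{thm:lower} gives less than $D$. We now show that it is $D$ which is too large. Although there are about $e^D$ distinguishable posteriors, at any one level of risk they have at most about $\kappa^{d/4}$ distinguishable loss functions.

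\begin{lemma}\label{lem:cover}
Let $\kappa\ge1$, $\eps>0$ and $\alpha\in(0,1)$, and let $P$ be arbitrary. Every set $U\subseteq\{\mu:G(\mu)\le\eps\}$ has a subset $U_2$ of at most $(3\kappa^{1/4}/\alpha)^d$ points such that each $\mu_1\in U$ has some $\mu_2\in U_2$ with
\begin{align*}
 \EE_P\big(\ell(\mu_1\cdot z)-\ell(\mu_2\cdot z)\big)^2\le\alpha^2\eps .
\end{align*}
\end{lemma}
\begin{proof}
For $\mu\in U$ let $g(\mu)=\eps^{-1}\EE_P[\ell(\mu\cdot z)z]$ and $y(\mu)=\mu-g(\mu)$. Then $|y(\mu)|\le2$. Writing $x_i=\mu_i\cdot z$,
\begin{align*}
 |y(\mu_1)-y(\mu_2)|^2&\ge4(\mu_1-\mu_2)\cdot(g(\mu_2)-g(\mu_1))\qquad\mbox{(as $|a+b|^2\ge4a\cdot b$)}\\
 &=\frac4\eps\,\EE_P\big[(x_1-x_2)(\ell(x_2)-\ell(x_1))\big]\\
 &\ge\frac4{\eps\sqrt\kappa}\,\EE_P\big(\ell(x_1)-\ell(x_2)\big)^2\qquad\mbox{(using Lemma~\ref{lem:loss}).}
\end{align*}
Take preimages of a $2\alpha\kappa^{-1/4}$-net of $y(U)$ with at most $(1+2\kappa^{1/4}/\alpha)^d$ points.
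\end{proof}

\begin{theorem}\label{thm:upper}
For $\eta\in(0,1/2)$ and $\delta\in(0,1)$ there is $\kappa_0$ such that, for all $d\ge3$ and $\kappa\ge\kappa_0$,
\begin{align*}
 K^*\le\Big(\frac14+2\eta\Big)d\log\kappa .
\end{align*}
\end{theorem}
\begin{proof}
We choose a small $\zeta>0$ depending on $\eta$, then a small $\alpha>0$ depending on $\eta$ and $\zeta$, and then a large $\kappa_0$. None of these depends on $d$, $n$ or $P$. Put
\begin{align*}
 Q=d\log\kappa+\log(n+1),\qquad B=Q/n,\qquad\Delta=G-\hat G .
\end{align*}
It suffices to show that, with probability at least $1-\delta$,
\begin{align}\label{eq:goal}
 n\,\kl(\hat G\|G)\le\frac d4\log\kappa+2\eta Q\qquad\text{whenever }\hat G\le G\le\tfrac12 .
\end{align}
If $G\le\eta B$, this holds because $\kl(\hat G\|G)\le-\log(1-G)\le2G$. The other directions lie in the levels
\begin{align*}
 U=\{\mu:e^{-\alpha}\eps<G(\mu)\le\eps\},\qquad\eps=\tfrac12e^{-j\alpha}>\eta B,\quad j=0,1,\dots
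\end{align*}
As $\eta B\ge1/n$, there are at most $1+\alpha^{-1}\log n$ levels. In each of them take an $(\alpha/\kappa)$-net $U_1\subseteq U$ with at most $(3\kappa/\alpha)^d$ points, and the set $U_2$ of Lemma~\ref{lem:cover}. Assign to each $\mu\in U$ a nearest $\mu_1\in U_1$, and to each $\mu_1$ a point $\mu_2\in U_2$ as in that lemma. Each of the following three estimates holds on all levels at once with probability at least $1-\delta/3$.

\smallskip\emph{From $\mu$ to $\mu_1$.}
Since $D\le\frac d2\log(1+\kappa)$, \eqref{eq:pb} gives $\EE_{q_\mu}\kl(\hat R\|R)\le B$ for all $\mu$. The ratio of the densities of $q_{\mu_1}$ and $q_\mu$ lies in $[e^{-\alpha},e^\alpha]$. By \eqref{eq:klfacts} and the Cauchy-Schwarz inequality,
\begin{align}\label{eq:step1}
 |\Delta(\mu)-\Delta(\mu_1)|\le2\alpha\,\EE_{q_\mu}|R-\hat R|\le2\alpha\big(\sqrt{2\eps B}+2B\big)\le\zeta\sqrt{\eps B},
\end{align}
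where the last step holds for small $\alpha$ because $B\le\eps/\eta$.

\smallskip\emph{From $\mu_1$ to $\mu_2$.}
The function $f=\ell(\mu_2\cdot z)-\ell(\mu_1\cdot z)$ has $f\le1$ and $\EE f^2\le\alpha^2\eps$. Let $\lambda=4\zeta^{-1}\sqrt{B/\eps}$, which is at most $\lambda_0=4/(\zeta\sqrt\eta)$. For small $\alpha$,
\begin{align*}
 \log\EE e^{\lambda(f-\EE f)}\le\alpha^2\eps(e^\lambda-1-\lambda)\le\alpha^2\eps\lambda^2e^{\lambda_0}\le B .
\end{align*}
By Markov's inequality,
\begin{align}\label{eq:step2}
 \Delta(\mu_1)-\Delta(\mu_2)\le\zeta\sqrt{\eps B}
\end{align}
fails with probability at most $e^{-3Q}$. For large $\kappa_0$ there are at most $e^{2Q}$ points $\mu_1$ in all, and $e^{-Q}\le\delta/3$.

\smallskip\emph{At $\mu_2$.}
For a fixed direction, the Chernoff-Hoeffding bound for $[0,1]$-valued variables says that $\PP(\hat G\le G,\ n\,\kl(\hat G\|G)>x)\le e^{-x}$. A union bound shows that every $\mu_2$ with $\Delta(\mu_2)\ge0$ satisfies
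\begin{align}
 n\,\kl(\hat G(\mu_2)\|G(\mu_2))&\le\frac d4\log\kappa+d\log\frac3\alpha+\log\Big(1+\frac{\log n}\alpha\Big)+\log\frac3\delta\notag\\
 &\le\frac d4\log\kappa+\eta Q .\label{eq:step3}
\end{align}

\smallskip\emph{Combining the estimates.}
For $0\le\Delta\le G\le1/2$, Taylor's formula gives $\kl(G-\Delta\|G)=Ba^2\varphi(G,x)$, where $a=\Delta/\sqrt{GB}$, $x=\Delta/G$ and
\begin{align*}
 \varphi(G,x)=\int_0^1\frac{(1-\tau)\,d\tau}{(1-\tau x)(1-G+\tau xG)} .
\end{align*}
The function $\varphi$ is continuous on $[0,\frac12]\times[0,1]$, with values in $[\frac12,2]$.

Take $\mu\in U$ with $\Delta=\Delta(\mu)\ge0$. Write $G=G(\mu)$, $G_*=G(\mu_2)$ and $\Delta_*=(\Delta-2\zeta\sqrt{\eps B})_+$. By \eqref{eq:step1} and \eqref{eq:step2}, $\Delta_*\le\Delta(\mu_2)_+\le G_*$. By \eqref{eq:step3} and monotonicity,
\begin{align}\label{eq:star}
 n\,\kl(G_*-\Delta_*\|G_*)\le\frac d4\log\kappa+\eta Q\le Q .
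\end{align}
Define $a_*$ and $x_*$ from $G_*$ and $\Delta_*$ as above. Then \eqref{eq:star} gives $a_*^2\le2$. Since $e^{-\alpha}\le G/G_*\le e^\alpha$ and $B\le\eps/\eta$, the triples $(a,G,x)$ and $(a_*,G_*,x_*)$ differ by $O(\alpha+\zeta/\sqrt\eta)$, with an absolute implied constant. The function $a^2\varphi(G,x)$ is uniformly continuous on $[0,2]\times[0,\frac12]\times[0,1]$. So for small $\zeta$ and $\alpha$,
\begin{align*}
 \kl(G-\Delta\|G)\le\kl(G_*-\Delta_*\|G_*)+\eta B .
\end{align*}
With \eqref{eq:star}, this proves \eqref{eq:goal}.
\end{proof}

\begin{corollary}
Fix $\delta\in(0,1)$. If $d\to\infty$ and $\kappa^2/d\to\infty$, then
\begin{align*}
 K^*=(1+o(1))\min\Big\{D,\ \frac d4\log\kappa\Big\}.
\end{align*}
In particular, $K^*\sim D$ if and only if $\log\kappa\le(2+o(1))\log d$. If $\kappa=d^{\,a}$ with $a>2$, then $K^*/D\to a/(2a-2)$.
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{eq:pb} and Theorem~\ref{thm:upper}. For $\eta<1-\delta$, the event in Theorem~\ref{thm:lower} has probability greater than $\delta$, so $K^*\ge(1-2\eta)K-\log(1/\delta)$. The remaining claims follow from Lemma~\ref{lem:D}, which gives $D=O(d)$ when $\kappa=O(d)$, and $D\sim\frac d2\log(\kappa/d)$ when $\kappa/d\to\infty$.
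\end{proof}

For example, no fixed percentage of the divergence can be saved at $\kappa=d$ or at $\kappa=d^2$. At $\kappa=d^3$ the best possible saving is one quarter, and in the limit it never exceeds one half. These are worst-case statements over $P$ and $n$. Our examples have small risk, and they do not rule out a smaller term for a particular distribution or a restricted range of sample sizes.

\section{Conclusions}
For linear classifiers in high dimension, the KL-divergence of a VMF posterior from the uniform prior is the best possible PAC-Bayes complexity term, including its leading constant, throughout $\sqrt d\ll\kappa\le d^2$. Above this range the best possible term is $\frac d4\log\kappa$.

\begin{thebibliography}{99}
\bibitem{BI} E.~M. Bronshteyn and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16, 1975.
\bibitem{Diethe} T.~R. Diethe. A note on the Kullback-Leibler divergence for the von Mises-Fisher distribution. arXiv:1502.07104, 2015.
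\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.
\bibitem{Foong} A.~Y.~K. Foong, W.~P. Bruinsma, D.~R. Burt and R.~E. Turner. How tight can PAC-Bayes be in the small data regime? In \emph{NeurIPS}, 2021.
\bibitem{GKL} A.~Gr{\o}nlund, L.~Kamma and K.~G. Larsen. Near-tight margin-based generalization bounds for support vector machines. arXiv:2006.02175, 2020.
\bibitem{JB} A.~Joseph and A.~R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. \emph{IEEE Transactions on Information Theory}, 58, 2012.
\bibitem{Kasarapu} P.~Kasarapu and L.~Allison. Minimum message length estimation of mixtures of multivariate Gaussian and von Mises-Fisher distributions. arXiv:1502.07813, 2015.
\bibitem{KLR} T.~Kitagawa, H.~Lopez and J.~Rowley. Stochastic treatment choice with empirical welfare updating. Preprint, 2022.
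\bibitem{KR} T.~Kitagawa and J.~Rowley. von Mises-Fisher distributions and their statistical divergence. arXiv:2202.05192, 2022.
\bibitem{KoL} A.~Kontorovich and K.~G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
\bibitem{Langford} J.~Langford. Tutorial on practical prediction theory for classification. \emph{Journal of Machine Learning Research}, 6, 2005.
\bibitem{LST} J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. In \emph{NIPS}, 2002.
\bibitem{LS} K.~G. Larsen and N.~Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
\bibitem{McAllester} D.~McAllester. Simplified PAC-Bayesian margin bounds. In \emph{COLT}, 2003.
\bibitem{Seeger} M.~Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{Journal of Machine Learning Research}, 3, 2002.
\bibitem{VT} R.~Venkataramanan and S.~Tatikonda. The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. \emph{IEEE Transactions on Information Theory}, 63, 2017.
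\end{thebibliography}

\end{document}
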